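# Sharp Smoothness Conditions for Efficient Causal Inference in Graphical Models With Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence functions are known for the effect of a primal fixable treatment in a graphical model with hidden variables. The estimators built from them are guaranteed to be efficient only when products of nuisance errors vanish faster than $n^{-1/2}$. We determine how much smoothness efficient estimation actually requires. When the conditional densities of the model have Hölder exponent $s$, all bounded means of the identified counterfactual distribution can be estimated efficiently if and only if $s>d^*/4$. Here $d^*$ is read from the graph: it is the largest number of continuous coordinates shared by two factors that conflict in a sense we define. For nonparametric saturated models, we allow a different exponent for each factor and obtain a necessary and sufficient condition for the counterfactual mean of a single outcome. Our estimator adds finitely many U-statistics to the one-step estimator. We also give a sufficient condition for root-$n$ inference on any identified effect.

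**Keywords:** unmeasured confounding; primal fixability; efficiency bound; higher-order estimation.

## 1. Introduction

Unmeasured confounding often rules out covariate adjustment without ruling out identification. An important case is that of a *primal fixable* treatment, which has no bidirected path to any of its children. The joint effect of such a treatment on all other variables is identified (Tian and Pearl, 2002).

Bhattacharya, Nabi and Shpitser (2022), henceforth BNS, developed the estimation theory for this class. Their augmented primal IPW (APIPW) estimator is doubly robust and locally efficient (their Theorems 8 and 9), and it accommodates nuisance estimates that converge faster than $n^{-1/4}$. For mb-shielded graphs they also derived the efficient influence function (their Theorem 12), leaving the behavior of the corresponding estimator to future work. Guo and Nabi (2024) give one-step and targeted estimators for the same effects under product-rate conditions. Related efficiency theory is developed by Rotnitzky and Smucler (2020) for fully observed graphs, and by Phung and Shpitser (2026) and Nabi, Guo and Liu (2026) for more general constraints. Jung, Tian and Bareinboim (2021) treat all identified effects under $n^{-1/4}$ conditions.

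For covariate adjustment, product-rate conditions are known to be stronger than necessary. With $d$ covariates, higher-order influence functions give efficient estimators when the Hölder exponents of the propensity score and the outcome regression sum to more than $d/2$ (Robins et al., 2008; Liu et al., 2017). This threshold is sharp (Robins et al., 2009). Zhang, Liu and Zhang (2026) extend higher-order methods to general treatment models.

We find the corresponding threshold for all graphs with a primal fixable treatment. Two difficulties arise that are absent for adjustment. Any number of factors can interact, through overlapping sets of variables. Also, some pairs of factors impose no condition at all, however many coordinates they share, so their interaction must cancel without being estimated.

Section 2 reviews the model, and Section 3 states the criterion. Section 4 constructs the estimator. It uses multiresolution truncation of U-statistics, an idea from Kerkyacharian and Picard (1996) and Robins et al. (2008). The new step is to build a logarithm from truncated products, which produces the required cancellations. Section 5 shows that the criterion is necessary, adapting the mixture construction of Robins et al. (2009). Section 6 treats effects that are identified without primal fixability. Proofs are in the Appendix.

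## 2. Overview of the Model and Target

### 2.1 Mixed Graphs and Primal Fixability

Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) on $V$. Its *districts* are the components of its bidirected part. The treatment $T$ takes values $\pm1$, and we study the intervention $t=1$. Until Section 6, $T$ is primal fixable: none of its children is in its district.

Fix a topological order $\prec$ in which $T$ follows its non-descendants and the scalar outcome $Y$ is last. Let $\mathbb C$ be the vertices before $T$, let $\mathbb L$ be the vertices $v\succeq T$ in the district of $T$, and let $\mathbb M$ be the rest.

Write $\operatorname{dis}_v$ for the district of $v$ in the subgraph on $\{\preceq v\}$. The *family* $F_v$ consists of $\operatorname{dis}_v$ and its parents, and the *Markov pillow* is $\operatorname{mp}(v)=F_v\setminus\{v\}$. Every hidden variable model with latent projection $\mathcal G$ satisfies (Tian and Pearl, 2002)
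$$p=\prod_{v\in V}p_v,\qquad p_v=p(v\mid \operatorname{mp}(v)).\tag{1}$$

A graph is *mb-shielded* if each vertex is adjacent to all other members and parents of its district. It is *saturated* if it implies no equality constraint, in which case $F_v=\{\preceq v\}$ for all $v$. In both cases (1) captures all equality constraints (BNS, Section 3).

Each variable takes values in a cube $[0,1]^d$ or in a finite set with at least two points. Densities and norms refer to the product $\mu$ of the uniform probability measures. Let $\Gamma$ be the set of continuous scalar coordinates, with $D=|\Gamma|\ge1$, and let $\Gamma_v$ be those belonging to $F_v$.

For positive exponents $s=(s_v)$, let $\mathcal P(s,b)$ be the set of laws (1) such that $p_v\ge 1/b$ and $p_v$ has Hölder-$s_v$ norm at most $b$ at each value of the finite variables.

Let $S_v$ be the operator that sets $T=t$ if $v\in\mathbb M$, and the identity otherwise. For a known bounded function $f$, our target is
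$$\psi_f(P)=\int f\,p^*\,d\mu,\qquad p^*=\prod_v S_vp_v .$$
The density $p^*$ is that of the natural treatment together with the counterfactual values of all other variables. The choice $f=Y$ gives $\psi(t)=\mathbb E[Y(t)]$.

### 2.2 Efficient Estimation

Put $\beta_v=\mathbb I(T=t)\sum_T(fp^*)/p$ for $v\in\mathbb M$, and $\beta_v=fp^*/p$ otherwise. For $f=Y$ these are the primal and dual IPW functions of BNS. Define
$$U_P=\sum_{v}\big(\mathbb E_P[\beta_v\mid F_v]-\mathbb E_P[\beta_v\mid \operatorname{mp}(v)]\big).$$
Since densities are bounded above and below, $\|U_P-U_Q\|_\infty\le C\|p-q\|_\infty$ on $\mathcal P(s,b)$.

Given $Q\in\mathcal P(s,b)$, write
$$R_vg=\mathbb E_Q[g\mid F_v],\qquad z_v(h)=\frac{\int h\,d\mu_{\succ v}}{\prod_{w\preceq v}q_w}=\mathbb E_Q[h/q\mid\ \preceq v].$$
Let $v^-$ be the predecessor of $v$, with $z_{v^-}=0$ for the first vertex. If $\int h\,d\mu=0$, then
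$$\int U_Q\,h\,d\mu=\int fq^*\sum_vS_vR_v\{z_v(h)-z_{v^-}(h)\}\,d\mu.\tag{2}$$
Indeed, $\int fq^*S_vg\,d\mu=\mathbb E_Q[\beta_vg]$, the operator $R_v$ is self-adjoint under $Q$, and $\mathbb E_Q[R_v\beta_v\mid\ \prec v]=\mathbb E_Q[\beta_v\mid\operatorname{mp}(v)]$.

By (2), $U_P$ is a gradient of $\psi_f$ in model (1). It is a sum of conditional scores, so it is the efficient influence function in that model. For $f=Y$ it is the function in Theorem 12 of BNS, and in a saturated graph it is the influence function of APIPW.

We call $\psi_f$ *efficiently estimable* if, for every $b$, there are estimators based on $n$ independent observations such that
$$\sup_{P\in\mathcal P(s,b)}P^n\Big(\sqrt n\,\big|\widehat\psi-\psi_f(P)-\mathbb P_nU_P\big|>\delta\Big)\to0\quad\text{for every }\delta>0.\tag{3}$$

## 3. A Graphical Criterion for Efficient Estimability

Say that $u$ is *nested* in $v$, written $u\sqsubseteq v$, if both of the following hold:

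- $F_u\subseteq F_v$.
- If $T\in F_u$, then $u$ and $v$ are both in $\mathbb M$ or both outside it.

This is a partial order, and $u\sqsubseteq v$ implies $u\preceq v$. Two vertices *conflict* if neither is nested in the other. With $d_{uv}=|\Gamma_u\cap\Gamma_v|$, our criterion is
$$s_u+s_v>d_{uv}/2\quad\text{for every conflicting pair }u,v.\tag{4}$$

We consider two settings.

**(A)** The graph is arbitrary, and $s_u\ge s_v$ whenever $u\sqsubseteq v$. This includes a common exponent.

**(B)** The exponents are arbitrary, and $F_v=\{\preceq v\}$ for all $v$. This includes every saturated graph.

**Theorem 1 (Exact smoothness threshold).** *Let $T$ be primal fixable.*

1. *Under (A) or (B), $\psi_f$ is efficiently estimable for every bounded $f$ if and only if (4) holds.*
2. *Under (B), if every vertex after $T$ is an ancestor of $Y$, then $\psi(t)$ is efficiently estimable if and only if (4) holds.*

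For a common exponent, (4) reads $s>d^*/4$, where $d^*$ is the largest $d_{uv}$ over conflicting pairs.

For comparison, suppose two nuisance functions of $d_u$ and $d_v$ continuous arguments are estimated at the optimal rates $n^{-s_u/(2s_u+d_u)}$ and $n^{-s_v/(2s_v+d_v)}$. The product-rate condition is then $4s_us_v>d_ud_v$. This implies $s_u+s_v>\sqrt{d_ud_v}\ge d_{uv}$. Criterion (4) therefore at least halves the requirement. It also ignores the coordinates that the two factors do not share, so the gain can be arbitrarily large.

### 3.1 Examples

*Front-door model.* Take $T\to M\to Y$ and $T\leftrightarrow Y$, with covariates $C$ pointing to all three. Write $d_C$ and $d_M$ for the continuous dimensions of $C$ and $M$. Then $\psi(t)$ is efficiently estimable if and only if
$$s_T+s_M>d_C/2\qquad\text{and}\qquad s_M+s_Y>(d_C+d_M)/2 .$$
Any positive exponent is allowed for the covariate density. If either the $\mathbb L$ factors or the $\mathbb M$ factor is smooth enough, the other side may also have any positive exponents. This is a form of double robustness in which efficiency is retained.

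*A model that is not saturated.* Take $T\to M\to L\to Y$ and $T\leftrightarrow L$, with $C_1\to T,L$ and $C_2\to T,M,L,Y$. This is Figure 3 of BNS without its two non-ancestors of $Y$. The largest overlaps between conflicting vertices come from $(M,L)$ and $(L,Y)$, so
$$d^*=d_{C_2}+\max(d_M,d_L).$$
The dimension of $C_1$ plays no role. If $d_M\ge d_L$, Theorem 6 below shows that $s>d^*/4$ is also necessary for $\psi(t)$ alone.

## 4. Higher-Order Augmented Primal IPW

Let $q$ be a preliminary estimate of $p$, and put $h=p-q$. Then $\log(1+z_v)-\log(1+z_{v^-})=\log(p_v/q_v)$, and hence
$$\psi_f(P)=\int fq^*\exp\Big[\sum_vS_vR_v\{\log(1+z_v)-\log(1+z_{v^-})\}\Big]d\mu.\tag{5}$$
Expanding (5) in $h$ produces pointwise products, which do not have square-integrable U-statistic kernels. We replace the exponential by a version that does have such kernels, and the logarithm by the inverse of that version.

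### 4.1 Sparse Products

Fix integers $K\ge2$ and $J\ge1$, and put $\bar s=\lceil\max_vs_v\rceil$. Let $H$ be a positive integer, which will grow with $n$, and put $N=H^J$. Constants $C$ may depend on $\mathcal G$, the state spaces, $s,b,\|f\|_\infty,K$ and $J$, but not on $H$ or $n$.

For $0\le j<J$, let $\mathcal V_j$ consist of the functions on $[0,1]$ that are polynomials of degree at most $\bar sK^j$ on each of $H^j$ equal intervals. For $j\ge J$, let $\mathcal V_j$ impose no restriction. These spaces increase with $j$. Because the degree also increases, a product of at most $K$ members of $\mathcal V_j$ lies in $\mathcal V_{j+1}$.

Let $E_j$ be the orthogonal projection onto $\mathcal V_j$, with $E_{-1}=0$ and $E_J=I$. For $\mathbf j\in\{0,\dots,J\}^\Gamma$, put
$$\Delta_{\mathbf j}=\bigotimes_{c\in\Gamma}(E_{j_c}-E_{j_c-1}).$$
These operators act separately at each value of the finite variables. They sum to the identity and have $L^\infty$ operator norm at most $C$. A function has *level at most $j$* in a coordinate if its sections in that coordinate belong to $\mathcal V_j$.

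The *overlap* of a family of nonnegative vectors is
$$\operatorname{ov}(\mathbf j_i:i\in I)=\sum_{c\in\Gamma}\Big(\sum_{i\in I}j_{ic}-\max_{i\in I}j_{ic}\Big).$$
A family is *sparse* if every subfamily of size $r\ge2$ has overlap less than $J(r-1)$. Deleting vectors or decreasing their entries preserves sparsity. The *sparse product* is
$$\Pi_k(g_1,\dots,g_k)=\sum_{(\mathbf j_1,\dots,\mathbf j_k)\text{ sparse}}\ \prod_{i=1}^k\Delta_{\mathbf j_i}g_i .$$
It is symmetric and multilinear, and $\Pi_1$ is the identity.

Call a multilinear map *admissible* if it has two properties.

- Its norm is at most $C$ when inputs and output are measured in $L^\infty$.
- If all but $r\ge1$ inputs are fixed at functions $g_i$, it extends to a linear operator $L^2(\mu^r)\to L^2(\mu)$ of norm at most $CN^{(r-1)/2}\prod_i\|g_i\|_\infty$.

**Lemma 2 (Variance control).** *The maps $\Pi_k$, $k\le K$, are admissible. So are $S_v$, $R_v$ and $z_v$. Fixed finite sums and compositions of admissible maps are admissible.*

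### 4.2 Cancellation of Terms

Define symmetric multilinear maps $\kappa$ recursively by
$$g_1\cdots g_k=\sum_{\pi}\Pi_{|\pi|}\big(\kappa(g_B):B\in\pi\big).\tag{6}$$
Here $\pi$ ranges over the partitions of $\{1,\dots,k\}$, and $g_B=(g_i)_{i\in B}$. This has the form of the classical relation between moments and cumulants. Cumulants vanish on groups of variables that are independent of each other, and the next lemma is the analogue for $\kappa$. The *join* of a set of vectors is their coordinatewise maximum.

**Lemma 3 (Exact cancellation).** *Let $2\le k\le K$. Suppose that each bounded function $g_i$ depends only on the continuous coordinates in $\Gamma^i$, and has level at most $j_i$ in each of them. Put $\mathbf a_i=(j_i+K)\mathbf 1_{\Gamma^i}$. If the $\mathbf a_i$ can be partitioned into at least two blocks whose joins form a sparse family, then $\kappa(g_1,\dots,g_k)=0$.*

Under (4) we can fix a finite $\sigma>1/2$ such that $\sigma d_{uv}\le s_u+s_v$ for all conflicting pairs. These conditions on pairs control interactions of every order.

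**Lemma 4 (Conflicting terms are small).** *Assume (A) or (B). Let $k\le K$, and suppose that $\{w_1,\dots,w_k\}$ has no greatest element under $\sqsubseteq$. If $g_i$ is a function of $F_{w_i}$ with Hölder-$s_{w_i}$ norm at most $C$, then*
$$\|\kappa(g_1,\dots,g_k)\|_\infty\le C'N^{-\sigma}H^{\bar sK(K+1)} .$$

### 4.3 The Estimator

Let $\ell_1$ be the identity, and for $k\ge2$ put
$$\ell_k(g_1,\dots,g_k)=-\sum_{|\pi|\ge2}\Pi_{|\pi|}\big(\ell_{|B|}(g_B):B\in\pi\big).$$
Our substitutes for $e^g-1$ and $\log(1+z)$ are
$$\operatorname{Exp}g=\sum_{k=1}^K\frac{\Pi_k(g,\dots,g)}{k!},\qquad \operatorname{Log}z=\sum_{k=1}^K\frac{\ell_k(z,\dots,z)}{k!}.$$
In place of (5), define
$$\Lambda(h)=\sum_vS_vR_v\{\operatorname{Log}z_v(h)-\operatorname{Log}z_{v^-}(h)\},\qquad \Psi(h)=\int fq^*\{1+\operatorname{Exp}\Lambda(h)\}\,d\mu .$$
This is a polynomial in $h$. By Lemma 2,
$$\Psi(h)=\psi_f(Q)+\sum_{k=1}^{K^2}\int\varphi_k\,h^{\otimes k}\,d\mu^k$$
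for known symmetric kernels $\varphi_k\in L^2(\mu^k)$. Let $\widetilde\varphi_k$ be $\varphi_k$ centered under $Q$ in each argument. By (2), $\widetilde\varphi_1=U_Q$.

We fit $Q$ on the first $\lceil\sqrt n\rceil$ observations. On the remaining observations we compute
$$\widehat\psi=\psi_f(Q)+\mathbb U[U_Q]+\sum_{k=2}^{K^2}\mathbb U[\widetilde\varphi_k],\tag{7}$$
where $\mathbb U$ averages over tuples of distinct observations. The first two terms are the one-step estimator, which is APIPW when the graph is saturated and $f=Y$.

**Theorem 5 (Efficiency of higher-order APIPW).** *Assume (4) and either (A) or (B). There are a preliminary estimator $Q$, fixed integers $K,J$, and a sequence $H=H_n$ such that (7) satisfies (3) for every bounded $f$.*

The preliminary estimator need only lie in $\mathcal P(s,b)$ and converge uniformly at some polynomial rate, however slow.

## 5. Necessity of the Criterion

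The converse requires neither (A) nor (B), and it includes the boundary case.

**Theorem 6 (One violated pair prevents efficiency).** *Let $u\prec v$ conflict, with $s_u+s_v\le d_{uv}/2$.*

1. *There is a bounded, infinitely differentiable $f$ such that $\psi_f$ is not efficiently estimable.*
2. *Suppose also that $u,T\in F_u\cap F_v$, that exactly one of $u,v$ is in $\mathbb M$, and that $v$ is an ancestor of $Y$. Then $\psi(t)$ is not efficiently estimable.*

*If $\mathcal G$ is mb-shielded, both claims remain true when $\mathcal P(s,b)$ is restricted to laws generated by structural equations with one independent hidden variable for each bidirected edge.*

Thus, in mb-shielded graphs, the inequality constraints implied by hidden variables cannot lower the threshold.

## 6. Effects Identified Without Primal Fixability

Now let $\mathcal G$ be any ADMG in which $\psi(t)$ is identified. Its identifying functional is obtained from $p$ by finitely many products, ratios, marginalizations and substitutions $T=t$, followed by integration against $Y$ (Richardson et al., 2023). We average any remaining free variables over $\mu$. Let $U^{\rm np}_P$ be the nonparametric influence function of this functional.

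**Theorem 7 (Any identified effect).** *Consider the densities $p\ge1/b$ with Hölder-$s$ norm at most $b$. If $s>D/4$, there is an estimator of the identifying functional that satisfies (3) over this class, with $U^{\rm np}_P$ in place of $U_P$.*

The front-door model with a binary outcome shows that $D/4$ cannot be lowered for all graphs at once. We do not claim that it is sharp for each graph.

## 7. Conclusions

For a primal fixable treatment, the smoothness needed to attain the efficiency bound is determined by the coordinates that conflicting factors share. The criterion is exact for the family of all counterfactual means under (A) or (B), and for a single outcome in saturated models.

Several questions remain. In a graph that is not saturated, a particular outcome may need less smoothness than the whole family. Outside (A) and (B), we have the necessary condition (4), and a sufficient condition obtained by applying (4) to the exponents $\min_{u\sqsubseteq v}s_u$. These need not agree. Our efficiency statements concern model (1) and do not exploit Verma constraints. Finally, the U-statistics in (7) can have high order, and we have not addressed their computation.

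## Appendix: Proofs

### Theorem 1 (Exact smoothness threshold)

Sufficiency is Theorem 5, and necessity in part 1 is Theorem 6(1). Under (B), each conflicting pair $u\prec v$ has one member in $\mathbb L$ and one in $\mathbb M$, and $u,T\in F_u\cap F_v$. Necessity in part 2 therefore follows from Theorem 6(2). ∎

### Lemma 2 (Variance control)

The number of terms in $\Pi_k$ does not depend on $H$, which gives the $L^\infty$ bound.

Fix one sparse term and $r$ free inputs. The other inputs contribute a bounded multiplier. The map on the free inputs is a tensor product over coordinates. At a finite variable it is restriction to the diagonal, which has bounded norm.

At a continuous coordinate, label the levels so that $j_r$ is the largest. Sparsity gives $j_1,\dots,j_{r-1}<J$. For $j<J$ and $g\in\mathcal V_j$, rescaling each interval shows that $\|g\|_\infty^2\le CH^j\|g\|_2^2$. Apply this in the first $r-1$ arguments of the projected function and integrate over the last. The squared norm of the map at this coordinate is then at most $CH^{j_1+\dots+j_{r-1}}$. Multiplying over coordinates gives $CH^{\operatorname{ov}}\le CN^{r-1}$.

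The linear maps $S_v,R_v,z_v$ are bounded on $L^2$ and $L^\infty$, because $q$ is bounded above and below.

Closure under sums is immediate. In a composition, suppose that $m$ inner maps receive $r_1,\dots,r_m\ge1$ free inputs. The other inner maps produce bounded functions. Operator norms multiply under Hilbert tensor products, so the total power of $N$ is
$$\frac{m-1}2+\sum_{i=1}^m\frac{r_i-1}2=\frac{\sum_ir_i-1}{2}.\qquad∎$$

### Lemma 3 (Exact cancellation)

In each coordinate, $\kappa(g_B)$ has level at most $|B|-1$ more than the largest level of its arguments. This follows by induction from (6), since projections do not raise levels and each product raises them by at most one. Moreover, $\kappa(g_B)$ is free of any variable of which all its arguments are free. Therefore
$$\Delta_{\mathbf j}\kappa(g_B)=0\quad\text{unless}\quad\mathbf j\le\textstyle\bigvee_{i\in B}\mathbf a_i.\tag{8}$$

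Let $\pi_0$ be the given partition, and argue by induction on $k$. If a proper subset $B$ meets two blocks of $\pi_0$, the induced partition of $B$ has sparse joins, so $\kappa(g_B)=0$. Apart from the one-block partition, only refinements $\pi$ of $\pi_0$ can therefore contribute to (6).

Fix such a refinement and vectors $(\mathbf j_B)_{B\in\pi}$ allowed by (8). We claim that this family is sparse if and only if its restriction to each block of $\pi_0$ is sparse. One direction is immediate. For the other, let a subfamily of size $r\ge2$ meet $m$ blocks, in groups of sizes $r_1,\dots,r_m$. Its overlap equals the sum of the overlaps within the groups plus the overlap of their joins. This is at most
$$\sum_iJ(r_i-1)+J(m-1)=J(r-1).$$
The inequality is strict because $m\ge2$ or some $r_i\ge2$.

It follows that the term of (6) indexed by $\pi$ is the ordinary product, over the blocks of $\pi_0$, of the sparse products within those blocks. Sum over refinements and apply (6) within each block. The total is $g_1\cdots g_k$, so the one-block term $\kappa(g_1,\dots,g_k)$ is zero. ∎

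### Lemma 4 (Conflicting terms are small)

Write $g_i=\sum_{j=0}^Jg_{ij}$, where $g_{ij}=(E_j^{\otimes\Gamma}-E_{j-1}^{\otimes\Gamma})g_i$. This piece is a function of $F_{w_i}$ with level at most $j$. Taylor approximation on each cell gives $\|g_{ij}\|_\infty\le CH^{-s_{w_i}(j-1)}$.

Fix $j_1,\dots,j_k$, and put
$$a_i=j_i+K,\qquad \mathbf a_i=a_i\mathbf 1_{\Gamma_{w_i}},\qquad W=\sum_is_{w_i}a_i.$$
If $W\ge\sigma J$, boundedness of $\kappa$ gives
$$\|\kappa(g_{1j_1},\dots,g_{kj_k})\|_\infty\le CH^{-\sigma J+\bar sK(K+1)}.$$
There are boundedly many choices of levels. It remains to show that Lemma 3 applies when $W<\sigma J$.

*Setting (A).* The set $\{w_i\}$ has at least two maximal elements, and any two of them conflict. Assign each index $i$ to a maximal element $x$ with $w_i\sqsubseteq x$. Let $A_x$ be the largest $a_i$ assigned to $x$. The join of this block is at most $A_x\mathbf 1_{\Gamma_x}$, and (A) gives $\sum_xs_xA_x\le W$.

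A sum of nonnegative numbers minus their maximum is at most the sum of their pairwise minima. Hence any $r\ge2$ of the joins have overlap at most
$$\sum_{\{x,y\}}d_{xy}\min(A_x,A_y)\le\frac1\sigma\sum_{\{x,y\}}(s_xA_x+s_yA_y)\le\frac{(r-1)W}{\sigma}<J(r-1).$$

*Setting (B).* Both $\mathbb C\cup\mathbb L$ and $\mathbb C\cup\mathbb M$ are chains under $\sqsubseteq$, so $\{w_i\}$ meets both $\mathbb L$ and $\mathbb M$. Form one block from the indices in $\mathbb L$ and another from those in $\mathbb M$. Add the indices in $\mathbb C$ to a block with the larger maximum of $a_i$. Every family in $\mathbb L\cup\mathbb M$ contains $\mathbb C$, so this does not change the coordinatewise minimum of the two joins.

For an integer $j\ge1$, let $l(j)$ and $m(j)$ be the last vertices $w_i$ with $a_i\ge j$ in $\mathbb L$ and $\mathbb M$, respectively. Summing over those $j$ for which both exist, the overlap of the two joins is
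$$\sum_jd_{l(j)m(j)}\le\frac1\sigma\sum_j(s_{l(j)}+s_{m(j)})\le\frac W\sigma<J .$$
The second inequality holds because index $i$ is used for at most $a_i$ values of $j$. ∎

### Theorem 5 (Efficiency of higher-order APIPW)

**Preliminary estimate.** The densities in $\mathcal P(s,b)$ are uniformly Hölder with exponent $s_0=\min(1,\min_vs_v)$. From $n_0=\lceil\sqrt n\rceil$ observations, form a histogram with side length of order $n_0^{-1/(4D)}$.

Its uniform bias is $O(n_0^{-s_0/(4D)})$. The variances of the cell frequencies sum to at most $1/n_0$, and each cell has measure of order $n_0^{-1/4}$. Its uniform stochastic error is therefore $O_P(n_0^{-1/4})$.

By the Arzelà–Ascoli theorem, $\mathcal P(s,b)$ contains a finite $n^{-1}$-net in the supremum norm. Let $q$ be the element nearest to the histogram. For some $\alpha>0$ depending only on $s_0$ and $D$, the event
$$\|p-q\|_\infty\le\varepsilon:=n^{-\alpha}$$
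has probability tending to one uniformly in $P$. We condition on a preliminary sample in this event and put $h=p-q$.

Choose $K\ge2$, then $\gamma\in(0,1)$ and $J$, so that
$$\alpha(K+1)>\tfrac12,\qquad(1-\gamma)\Big(\sigma-\frac{\bar sK(K+1)}J\Big)>\tfrac12 .$$
Put $H=\lfloor n^{(1-\gamma)/J}\rfloor$. Then $N\le n^{1-\gamma}$, and both $\varepsilon^{K+1}$ and the bound of Lemma 4 are $o(n^{-1/2})$.

**Bias.** Let $\operatorname{Cum}g=\sum_{k=1}^K\kappa(g,\dots,g)/k!$, with $k$ arguments in the $k$th term. Collect terms of equal degree, using (6) and the recursion for $\ell_k$. In the supremum norm this gives
$$\operatorname{Exp}(\operatorname{Cum}g)=e^g-1+O(\|g\|_\infty^{K+1}),\qquad \operatorname{Exp}(\operatorname{Log}z)=z+O(\|z\|_\infty^{K+1}).\tag{9}$$
The map $\operatorname{Exp}$ is the identity plus bounded terms of degree at least two. It is thus bi-Lipschitz on a ball about zero whose radius does not depend on $n$. Consequently,
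$$\operatorname{Log}(e^g-1)=\operatorname{Cum}g+O(\|g\|_\infty^{K+1}).$$

Put $g_w=\log(p_w/q_w)$. Both $g_w$ and $S_wg_w$ have bounded Hölder-$s_w$ norm and supremum norm $O(\varepsilon)$. Since $1+z_v(h)=\exp\sum_{w\preceq v}g_w$, multilinearity gives
$$\Lambda(h)=\sum_{k=1}^K\frac1{k!}\sum_{w_1,\dots,w_k}S_vR_v\,\kappa(g_{w_1},\dots,g_{w_k})+O(\varepsilon^{K+1}),$$
where $v$ denotes the last of $w_1,\dots,w_k$ under $\prec$. Compare each term with $\kappa(S_{w_1}g_{w_1},\dots,S_{w_k}g_{w_k})$.

- If every $w_i\sqsubseteq v$, the two are equal. Indeed, $R_v$ fixes functions of $F_v$, the substitution $S_v$ commutes with $\kappa$, and $S_vg_{w_i}=S_{w_i}g_{w_i}$.
- Otherwise $\{w_i\}$ has no greatest element, and both are $o(n^{-1/2})$ by Lemma 4.

Thus $\Lambda(h)=\operatorname{Cum}(\sum_wS_wg_w)+o(n^{-1/2})$. Since $\exp\sum_wS_wg_w=p^*/q^*$, equation (9) yields
$$\Psi(h)=\psi_f(P)+o(n^{-1/2}).$$

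**Stochastic error.** The conditional mean of (7) is $\Psi(h)$. Apply the Hoeffding (1948) decomposition to its $k$th U-statistic. The component of order $r$ is a constant multiple of the degenerate U-statistic whose kernel is the $P$-centered version of
$$\int\varphi_k(x_1,\dots,x_r,\cdot)\,h^{\otimes(k-r)}\,d\mu^{k-r}.$$
By Lemma 2 and boundedness of $p$, its variance is at most $Cn^{-r}N^{r-1}\varepsilon^{2(k-r)}$. This is $o(1/n)$ unless $r=k=1$.

The remaining component is the centered sample mean of $U_Q$. Replacing $U_Q$ by $U_P$ changes it by $O_P(\varepsilon/\sqrt n)$. Restoring the $n_0=o(n)$ preliminary observations to this mean changes it by $o_P(n^{-1/2})$. All bounds are uniform over $\mathcal P(s,b)$, which proves (3). ∎

### Theorem 6 (One violated pair prevents efficiency)

**Construction.** Let $O$ be the set of continuous variables in $F_u\cap F_v$. Their total dimension is $d=d_{uv}\ge1$. Divide their state space into $m=\lceil n^{1/d}\rceil^d$ equal cubes, so that $n\le m\le2^dn$.

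Fix a nonzero smooth function $B$ with compact support in $(0,1)^d$, with $|B|\le1$ and zero integral in each coordinate. For $\lambda\in\{\pm1\}^m$, let $B_\lambda$ equal $\lambda_j$ times a copy of $B$ rescaled to cube $j$.

For each vertex $w$, choose a nonzero smooth function $\xi_w$ of that variable, with mean zero and $|\xi_w|\le1$. Take $\xi_T=T$, and take $\xi_Y$ proportional to $Y-\int Yd\mu$. Select a vertex $e$ as follows.

- *Case I:* $u,T\in F_u\cap F_v$ and exactly one of $u,v$ is in $\mathbb M$. Put $e=T$.
- *Case II:* otherwise. The conflict then implies $F_u\not\subseteq F_v$. Choose $e\in F_u\setminus F_v$, taking $e=u$ if $u\notin F_v$.

Let $\omega=1$ if $u\in O\cup\{e\}$, and $\omega=\xi_u$ otherwise. Define
$$\chi_u=\omega\xi_e,\qquad\chi_v=\omega\xi_v,$$
and, for $w=u,v$,
$$\theta_w=\tfrac12n^{-s_w/(2s_u+2s_v)},\qquad\delta_w=\theta_wB_\lambda\chi_w.$$
Each $\delta_w$ is a function of $F_w$ that integrates to zero over $w$. Its Hölder-$s_w$ norm is $O(\theta_wn^{s_w/d})$, which is bounded because $s_u+s_v\le d/2$. Put $\eta=\theta_u\theta_v=1/(4\sqrt n)$.

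For part 1, take $q=1$ and $f=(S_u\chi_u)(S_v\chi_v)$. For part 2, take $f=Y$ and choose a directed path from $v$ to $Y$. Put $q_y=1+\xi_x\xi_y/2$ for each edge $x\to y$ on it, and let all other factors equal one. In both constructions $q^*=q$, the law $Q$ is uniform on $\{\preceq v\}$, and $f,q,\chi_u,\chi_v$ do not depend on $O$.

Let $P_\lambda$ have density $q(1+\delta_u)(1+\delta_v)$. Let $Q_\lambda$ retain only the perturbation with the larger $\theta_w$, breaking a tie arbitrarily. All these laws belong to $\mathcal P(s,b)$ for a fixed large $b$, and their densities converge uniformly to $q$.

**Bias of the linear approximation.** Put $r(P)=\psi_f(Q)+\mathbb E_PU_Q-\psi_f(P)$. By (2), the terms linear in $\delta_u$ or $\delta_v$ cancel. The product $\delta_u\delta_v$ depends only on $\{\preceq v\}$ and has mean zero given $\{\prec v\}$. Hence
$$r(Q_\lambda)=0,\qquad r(P_\lambda)=\eta\,c_*\int B^2,$$
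where
$$c_*=\int fq\,\big\{S_vR_v(\chi_u\chi_v)-(S_u\chi_u)(S_v\chi_v)\big\}\,d\mu .$$

We check that $c_*\ne0$. In Case II, $R_v$ integrates out $\xi_e$, so $c_*=-\int f^2d\mu$. In Case I, $\chi_u\chi_v=T\omega^2\xi_v$ is a function of $F_v$, and
$$c_*=\pm\int fq\,(1-T)\,\omega^2\xi_v\,d\mu .$$
For part 1, this equals $\pm\int\omega^4\xi_v^2d\mu$. For part 2, integration along the path gives $\mathbb E_Q[Y\mid\ \preceq v]=c_0+c_1\xi_v$ with $c_1\ne0$, so $c_*=\pm c_1\int\omega^2\xi_v^2d\mu$.

**Contiguity.** Let $\bar P$ and $\bar Q$ be the averages of $P_\lambda^n$ and $Q_\lambda^n$ over independent fair signs. Every cube has probability $1/m$ under each of these laws. Given the assignment of observations to cubes, both mixtures factor over cubes.

Consider a cube containing $k\ge1$ observations. Relative to the corresponding conditional law under $Q$, the two mixture densities are
$$\tfrac12\sum_\pm\prod_{i=1}^k(1\pm\theta a_i)(1\pm\theta'a_i')\qquad\text{and}\qquad\tfrac12\sum_\pm\prod_{i=1}^k(1\pm\theta a_i).$$
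Here $\theta'\le\theta\le1/2$ are the two amplitudes and $|a_i|,|a_i'|\le1$. The second density is at least $2^{-k}$. Every monomial in the difference has even degree and contains $\theta'$, so the difference is at most $4^k\eta$ in absolute value. The chi-squared divergence within the cube is therefore at most $32^k\eta^2\le2(32^k-1)\eta^2$. The last bound also holds for $k=0$.

The cube counts $k_j$ are multinomial, and hence negatively associated (Joag-Dev and Proschan, 1983). In particular, the expectation of a product of nonnegative increasing functions of distinct counts is at most the product of their expectations. Using $n\le m$,
$$\mathbb E_{\bar Q}\Big(\frac{d\bar P}{d\bar Q}\Big)^2\le\Big[1+2\eta^2\big\{(1+31/m)^n-1\big\}\Big]^m\le e^{Cn\eta^2}=O(1).$$
By the Cauchy–Schwarz inequality, convergence to zero in $\bar Q$-probability implies convergence to zero in $\bar P$-probability.

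**Contradiction.** Suppose (3) holds. Uniformly over $P\in\{P_\lambda,Q_\lambda\}$, we have $(\mathbb P_n-\mathbb E_P)(U_P-U_Q)=o_P(n^{-1/2})$. Therefore
$$\sqrt n\,\{\widehat\psi-\psi_f(Q)-\mathbb P_nU_Q\}=-\sqrt n\,r(P)+o_P(1).$$
The left side tends to zero under $\bar Q$ and to $-\frac14c_*\int B^2\ne0$ under $\bar P$. This contradicts contiguity.

**Realization by hidden variables.** Let $\mathcal G$ be mb-shielded. In all the laws above, each vertex other than $u,v$ can be generated from its parents and its own independent noise. The sets $\operatorname{dis}_u$ and $\operatorname{dis}_v$ are disjoint, since otherwise $u\sqsubseteq v$.

For $w\in\{u,v\}$, every $x\in\operatorname{mp}(w)$ is a parent of $w$ or satisfies $x\leftrightarrow w$. In the latter case $x\in\operatorname{dis}_w\setminus\{u,v\}$, and we use the hidden variable on that edge as the noise of $x$. Disjointness ensures that no noise is assigned twice. The parents of such an $x$ also lie in $\operatorname{mp}(w)$. The structural equation for $w$ can therefore reconstruct its Markov pillow in topological order and sample from the required conditional density. ∎

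### Theorem 7 (Any identified effect)

Construct $q$ and choose $K$ as in the proof of Theorem 5, using the present Hölder class. Every intermediate kernel in the identifying formula is bounded away from zero and has bounded Hölder-$s$ norm.

Expand the formula about $q$ through degree $K$ in $h=p-q$, using geometric series for reciprocals. The remainder is $O(\varepsilon^{K+1})$. Each of the finitely many terms is built from copies of $h$ by two kinds of operation:

1. Multiplication by a known Hölder function, marginalization, or substitution of $T=t$.
2. The product of two expressions that involve $h$.

Both kinds preserve bounded Hölder norms, and operations of the first kind are admissible. Replace every operation of the second kind by $\Pi_2$.

Let $g,g'$ have bounded Hölder-$s$ norms, and decompose them as in the proof of Lemma 4. On pieces of levels $j,j'$, the sparse and ordinary products agree if $D\min(j,j')<J$. Otherwise both levels are at least $J/D$. Hence
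$$\|\Pi_2(g,g')-gg'\|_\infty\le CN^{-2s/D}H^{2s}.$$
Apply this bound to the unmodified inputs of each product, and propagate the errors using boundedness on $L^\infty$. The modified polynomial then differs from the original by at most $CN^{-2s/D}H^{2s}$. Since $s>D/4$, this is $o(n^{-1/2})$ for small $\gamma$, large $J$ and $H=\lfloor n^{(1-\gamma)/J}\rfloor$.

Estimate the modified polynomial by U-statistics as in (7). Its terms are admissible. Its linear term is unchanged and has centered kernel $U_Q^{\rm np}$. This kernel is obtained by applying the adjoints of operations of the first kind, so it is bounded and Lipschitz in $q$ in the supremum norm. The stochastic error argument of Theorem 5 now applies without change. ∎
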